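# Near-Minimax Rates for Distributed Network Utility Maximization With Bounded Elasticities Under Noisy and Biased Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed network utility maximization (NUM) algorithms are known to converge under noisy feedback, but this does not tell us how long a large network must wait. We determine the worst-case rate of convergence, up to polylogarithmic factors, for a class of cross-layer problems. The utilities have relative risk aversion between one and a constant. The link constraints are convex in logarithmic coordinates and obey a local bound on their elasticities and curvature. This bound and the logarithmic range of the variables are at most polylogarithmic in the network size. Suppose that the feedback has relative standard deviation $\sigma$ and relative bias $\delta$. We construct a synchronous primal-dual algorithm whose output after $n$ rounds is feasible with high probability and has expected relative utility loss $\tilde O(1/n+\sigma/\sqrt n+\delta)$. The bound has no polynomial dependence on the numbers of flows, links, hops or interferers. Conversely, each of the three terms is unavoidable for every distributed algorithm on some problem in the class. The key device is a price step size proportional to the largest price that the link has posted. Subject to polynomial dynamic ranges, the result covers wired congestion control, power control with Shannon rates, and random access on arbitrary interference graphs.**

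***Index Terms*—Cross-layer design, minimax rate, multihop wireless networks, network utility maximization, noisy feedback, primal-dual algorithm.**

## I. Introduction

### A. Motivation

In a NUM protocol, links turn measurements of their load into prices, and sources and transmitters respond to sums of these prices. Neither half of this loop is exact. A load is inferred from a few packets, and a sum of prices from a few marks.

Zhang, Zheng and Chiang [1] studied the consequences. They treated convergence with probability one for unbiased errors, recurrence to a neighborhood of the optimum for biased errors, and the diffusion limit near the optimum. They closed by asking when NUM can be both fast and robust in a multihop wireless network, and which algorithm withstands noise best.

Asymptotic results for a fixed network cannot settle these questions. Their constants depend on the topology, and a protocol whose convergence time is polynomial in the network size may never catch up with its traffic. Three issues need to be resolved.

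- Must a large network converge much more slowly than a single link can estimate its own capacity?
- Must small biases at many links add up to a large loss of utility?
- Must an algorithm give up speed under accurate feedback in order to tolerate inaccurate feedback?

We show that, for a class containing the standard convex cross-layer models with polynomial dynamic ranges, the answer to all three is no, up to polylogarithmic factors.

### B. Overview of Results

We consider utilities whose relative risk aversion lies in $[1,\kappa]$, and link constraints that are convex in logarithmic coordinates. Three further parameters describe a problem: its size $N$, the logarithmic range $R$ of its variables, and a bound $D$ on the elasticities and curvature of each constraint. Throughout, $\tilde O$ hides a polynomial in $\kappa$, $R$, $D$, $\log N$ and $\log n$, where $n$ is the number of feedback rounds.

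Theorem 3.1 gives a primal-dual algorithm whose output has expected loss

$$\tilde O\left(\frac1n+\frac{\sigma}{\sqrt n}+\delta\right),$$

where an infeasible output counts as a total loss. The errors need only two moments and may be correlated across the network. The bias may be chosen adaptively. The algorithm uses the parameters just listed, $\sigma$, $\delta$, and a common round counter. It needs no other global information.

Theorem 3.2 shows that no distributed algorithm beats this bound over the class by more than the hidden factor. A single link already forces the last two terms. Thus, when the noise level is a constant, optimizing the whole network takes essentially as many rounds as measuring one link.

Corollary 4.1 shows that $R$ and $D$ are $O(\log N)$ for wired networks, power control and random access, when $\kappa$ is fixed and the dynamic ranges are polynomial. In random access this requires optimal rates that are at least polynomially small. That holds on every interference graph for $\kappa$-fair utilities with fixed $\kappa>1$. For fixed $\kappa<1$, even a very crude approximation is NP-hard (Proposition 4.1).

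### C. Related Work

**NUM with noisy feedback.** Fluctuations around equilibrium were analyzed in [2], deterministic errors in [3], and stochastic stability in [1]. General stochastic saddle-point methods [4] have rates of the form $A/n+B/\sqrt n$. There $A$ and $B$ involve the diameter of the domain, an operator norm and the total noise variance, and in general they grow polynomially with the network. The convex formulations of random access and power control that we use come from [5]–[7].

**Size-independent algorithms.** For fixed capacities, convergence times polylogarithmic in the network size are known [8]–[11]. With exact feedback, $\tilde O(1/\epsilon)$ iterations give relative accuracy $\epsilon$ for proportional fairness [11] and for packing linear programs [12]. Sherman [13] obtained the same order for bilinear games between a box and a simplex, using a regularizer that couples the two players; see also [14]. Stochastic versions of these games are studied in [15], in terms of the total number of samples. These works have linear constraints. To our knowledge, no earlier result gives the rate above for nonlinear cross-layer constraints with noise and bias on both sides of the loop. In the special case of fixed capacities and exact feedback, we claim no improvement.

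**Adaptive step sizes.** We use the extragradient scheme [16]. Our primal step size descends from AdaGrad [17] and combines the movement-based rule of [18] with the gradient-difference rule of [19]. A step size involving a running maximum appears, for a different purpose, in [20]. Optimization over a sequence of small boxes follows [21], [22]. Our main technical contribution concerns the running-maximum rule for individual prices. It produces a negative term that pays for the adaptation and the noise of all the primal variables together.

### D. Organization

Section II describes the problem and the feedback. Section III presents the algorithm, its rate and the converse. Section IV applies the results to cross-layer rate control, and Section V concludes. Complete proofs are in the Appendix.

## II. Problem Formulation

### A. Cross-Layer NUM

Each flow $s$ has a fixed nonempty route and a rate $x_s$. Link $l$ carries a nonempty set $\mathcal S(l)$ of flows. Its capacity $c_l(\mathbf v)>0$ depends on a vector $\mathbf v$ of MAC or physical-layer parameters, which ranges over a closed box $\mathcal V$. The problem is

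$$\max_{0<x_s\le1,\ \mathbf v\in\mathcal V}\ \sum_sU_s(x_s)\quad\text{subject to}\quad\sum_{s\in\mathcal S(l)}x_s\le c_l(\mathbf v),\ \ \forall l.\tag{1}$$

Put $u_s=\log x_s$ and $\mathbf z=(\mathbf u,\mathbf v)$. We call the coordinates $z_i$ the *variables*. Problem (1) asks to minimize $J$ subject to $f_l\le0$, where

$$J(\mathbf z)=-\sum_sU_s(e^{u_s}),\qquad f_l(\mathbf z)=\log\sum_{s\in\mathcal S(l)}e^{u_s}-\log c_l(\mathbf v).\tag{2}$$

We impose the following conditions, with $N\ge3$, $\kappa\ge1$, $R\ge1$ and $D\ge\max\{4,\kappa\}$.

**A1.** *Condition on the utilities and the size:* Each $U_s$ is twice continuously differentiable, with $U_s'>0$, $U_s'(1)\ge1$ and $1\le-xU_s''(x)/U_s'(x)\le\kappa$. The number of links, the number of variables and $\sum_sU_s'(1)$ are each at most $N$.

**A2.** *Condition on the range:* The sides of $\mathcal V$ have length at most $R$. The box $\mathcal Z=\{\mathbf z:-R\le u_s\le0,\ \mathbf v\in\mathcal V\}$ contains an optimal point $\mathbf z^*$ and a given feasible starting point.

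**A3.** *Condition on the elasticities:* Each $f_l$ is convex and twice continuously differentiable on $\mathcal Z$. For every $\bar{\mathbf z}\in\mathcal Z$ with $\max_lf_l(\bar{\mathbf z})\le1$, there are numbers $a_{li}\ge0$ such that

$$\sum_ia_{li}\le D,\qquad|\partial_if_l(\mathbf z)|\le a_{li},\qquad\nabla^2f_l(\mathbf z)\preceq D\operatorname{diag}_i(a_{li})\tag{3}$$

for all $l$ and all $\mathbf z\in\mathcal Z$ with $\|\mathbf z-\bar{\mathbf z}\|_\infty\le1/D$.

Condition A3 limits the total sensitivity of one link. It does not limit how many variables affect a link, or how many links a variable affects. The algorithm does not need the numbers $a_{li}$.

Let $\Omega(\mathbf z)=\sum_sx_sU_s'(x_s)$. We measure performance by the loss

$$\ell(\mathbf z)=\begin{cases}\min\left\{1,\dfrac{J(\mathbf z)-J(\mathbf z^*)}{\Omega(\mathbf z^*)}\right\},&\mathbf z\text{ feasible},\\[2mm]1,&\text{otherwise.}\end{cases}\tag{4}$$

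To first order, a loss of $\epsilon$ is what results from reducing every optimal rate by the fraction $\epsilon$.

### B. Structure of the Noisy Feedback

Given prices $\boldsymbol\lambda\ge0$, define

$$g_i=\partial_iJ+\sum_l\lambda_l\,\partial_if_l,\qquad M_i=\frac1N+|\partial_iJ|+\sum_l\lambda_l|\partial_if_l|.\tag{5}$$

Thus $g_i$ is a partial derivative of the Lagrangian, and $M_i$ is the total magnitude of its terms, plus a small floor.

In one *round*, the network operates at a point $(\mathbf z,\boldsymbol\lambda)$. The owner of variable $i$ receives an estimate $\hat g_i$, and link $l$ receives an estimate $\hat f_l$.

**A4.** *Condition on the errors:* Conditionally on everything that precedes the feedback of a round,

$$\begin{aligned}|E\hat g_i-g_i|&\le\delta M_i,&\operatorname{Var}\hat g_i&\le\sigma^2M_i^2,\\ |E\hat f_l-f_l|&\le\delta,&\operatorname{Var}\hat f_l&\le\sigma^2.\end{aligned}\tag{6}$$

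Since $f_l$ is a logarithm, both lines describe relative errors. Section IV-B gives packet-level estimators that satisfy A4.

## III. Rate of Convergence Under Noisy Feedback

### A. The Peak-Price Primal-Dual Algorithm

For a budget of $n$ rounds, set

$$\begin{gathered}b=Nne^{\kappa R},\quad\Lambda=\log b,\quad\tau=\frac1{RD},\quad K=\left\lceil\frac{2\Lambda}\tau\right\rceil,\quad T=\left\lfloor\frac n{2K}\right\rfloor,\\ \gamma=\frac1{60(\Lambda+\sigma\sqrt T+\delta T)},\quad\eta=\frac1{\gamma T},\quad\theta=\frac{9\Lambda\eta}\tau,\quad\theta_0=(1-\tau)\theta.\end{gathered}\tag{7}$$

If $T=0$ or $\kappa\theta>1$, the algorithm returns the starting point $\bar{\mathbf z}^0$. Otherwise it runs $K$ epochs of $T$ steps, and each step uses two rounds.

Epoch $k$ has a *center* $\bar{\mathbf z}^k$ and a *window* $\mathcal W=(1-\tau)\bar{\mathbf z}^k+\tau\mathcal Z$, which is a product of intervals $\mathcal W_i$. The epoch begins with $\mathbf z(0)=\bar{\mathbf z}^k$, $\boldsymbol\lambda(0)=0$ and $H_i(0)=\pi_l(0)=1/N$. Write $[\cdot]_I$ for projection onto an interval $I$, and let $I_l(t)=[0,\min\{2\pi_l(t),b^2\}]$. Step $t=0,\dots,T-1$ has three parts.

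- **Trial update:** A round at $(\mathbf z(t),\boldsymbol\lambda(t))$ yields $\hat g_i(t)$ and $\hat f_l(t)$. Set

$$z_i'(t)=\left[z_i(t)-\frac{\hat g_i(t)}{DH_i(t)}\right]_{\mathcal W_i},\qquad\lambda_l'(t)=\Big[\lambda_l(t)+\gamma\pi_l(t)\big(\hat f_l(t)-\theta_0\big)\Big]_{I_l(t)}.\tag{8}$$

- **Main update:** A round at $(\mathbf z'(t),\boldsymbol\lambda'(t))$ yields $\hat g_i'(t)$ and $\hat f_l'(t)$. Define $z_i(t+1)$ and $\lambda_l(t+1)$ by the right sides of (8), with these estimates in place of $\hat g_i(t)$ and $\hat f_l(t)$.

- **Step size update:**

$$H_i(t+1)^2=H_i(t)^2\left[1+D^2\big(z_i'(t)-z_i(t)\big)^2\right]+\big(\hat g_i'(t)-\hat g_i(t)\big)^2,\tag{9}$$

$$\pi_l(t+1)=\max\{\pi_l(t),\lambda_l(t+1)\}.\tag{10}$$

The next center is $\bar{\mathbf z}^{k+1}=T^{-1}\sum_t\mathbf z'(t)$. The output $\hat{\mathbf z}$ is the last center $\bar{\mathbf z}^K$, with every rate multiplied by $e^{-\theta}$. Each operation is carried out by one variable or one link on its own data.

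### B. The Achievable Rate

Our main result is proved in Appendix A.

**Theorem 3.1:** Let $\Gamma=RD\Lambda$. Under Conditions A1–A4, the output of the peak-price algorithm is feasible with probability at least $1-2/n$, and

$$E\,\ell(\hat{\mathbf z})\le C\left(\frac{\Gamma^3}n+\frac{\Gamma^2\sigma}{\sqrt n}+\Gamma^{3/2}\delta\right),\tag{11}$$

where $C$ is an absolute constant.

*Sketch of the proof:* Within an epoch, let $W$ be the sum of the peak prices $\pi_l$ and the value of $\Omega$ at the center. The regret of a variable is controlled by the peak magnitude of its feedback. By A3, these magnitudes sum to $O(DW)$, however many variables there are. Since the window has sides at most $1/D$, adaptation, noise and bias together cost $O((\Lambda+\sigma\sqrt T+\delta T)W)$. Rule (10) contributes a term $-W/(2\gamma)$, which absorbs this cost and also bounds $EW$. A persistently overloaded link would have an exponentially large peak price, so the bound on $EW$ controls all the constraints at once. Finally, the epochs reduce the utility gap geometrically.

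*Remarks:* 1) An expected loss of $\epsilon$ is reached in $\tilde O(1/\epsilon+\sigma^2/\epsilon^2)$ rounds, provided that $\delta\le\epsilon/(3C\Gamma^{3/2})$. The guarantee concerns the output. During an epoch, the iterates can overload a link by a constant factor.

2) Robustness does not require frequent updates. Averaging $m$ rounds at the same point replaces $\sigma$ by at most $\sigma/\sqrt m+\delta$. Take $m=1+\lfloor\sigma^2/\epsilon\rfloor$, and let $\delta$ be at most a small constant times $\epsilon/\Gamma^{3/2}$. Then $\tilde O(1/\epsilon)$ updates suffice, as with exact feedback, and the number of observations remains $\tilde O(1/\epsilon+\sigma^2/\epsilon^2)$. In this sense, the conflict between update complexity and robustness seen in the experiments of [1] is not intrinsic.

3) Suppose that each capacity is multiplied by a deterministic factor whose logarithm changes by at most $\rho\le1$ per round. Relative to the capacities at the end of the run, this adds at most $\rho n$ to the bias. For otherwise unbiased feedback with $\sigma\le1$, the choice $n=\lceil\rho^{-2/3}\rceil$ gives expected loss $\tilde O(\rho^{1/3})$.

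### C. The Converse

For the converse we allow a much larger family of algorithms. Every variable and every link is an agent, and $i$ and $l$ are neighbors if $f_l$ depends on $z_i$. All agents know the topology, the utilities and the parameters. The function $c_l$ is known only to link $l$, and only up to a constant factor, which represents the unknown channel quality.

In each round, the variables choose $\mathbf z$ and send arbitrary messages to their neighbors. The links observe $\hat f_l$ and reply with arbitrary messages. All messages are delivered without error, and randomization is allowed. After $n$ rounds, each variable outputs its own coordinate.

**Theorem 3.2:** Let $n\ge1$, $\sigma,\delta\ge0$ and $N\ge2n+2$. For every such algorithm, there are a problem and a feedback law satisfying A1–A4 with $\kappa=1$, $R=2$ and $D=4$ for which

$$E\,\ell(\hat{\mathbf z})\ge\frac1{10}\min\left\{1,\ \frac1n+\frac\sigma{\sqrt n}+\delta\right\}.\tag{12}$$

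The proof, in Appendix B, combines a standard two-point test with a locality argument.

*Remark:* For these parameters $\Gamma=O(\log N)$, so (11) and (12) differ by a factor $O(\log^3N)$. The term $1/n$ comes from a chain of adjustable capacities. We do not claim that it is necessary for networks with fixed capacities.

## IV. Application to Cross-Layer Rate Control

### A. Three Network Models

Besides fixed capacities, we consider two wireless models. Under *power control*, link $l$ transmits with power $e^{v_l}$, and

$$c_l=r_l\log\left(1+\frac{G_{ll}e^{v_l}}{G_{l0}+\sum_{k\ne l}G_{lk}e^{v_k}}\right).\tag{13}$$

Here $r_l$, the direct gain $G_{ll}$ and the noise power $G_{l0}$ are positive, and the cross gains are nonnegative.

Under *random access*, which is the model of [1, Sec. IV], link $l$ transmits with probability $p_l$, and

$$c_l=r_l\,p_l\prod_{k\in\mathcal I(l)}(1-P_k).\tag{14}$$

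Here $P_k\le1$ is the sum of $p_l$ over the links leaving node $k$. The interferers $\mathcal I(l)$ form an arbitrary set of transmitting nodes that excludes the transmitter of $l$. The variables $v_l$ are logarithms of transmission odds, as specified in Appendix C.

**Corollary 4.1:** Assume A1 and A4. Then A2 and A3 hold, and hence so does (11), in each of the following cases.

(a) **(Fixed capacities)** All $c_l$ lie in $[1/N,1]$. Take $R=(2\kappa+2)\log N$ and $D=\max\{4,\kappa\}$.

(b) **(Power control)** Each power ranges over an interval whose endpoints have ratio at most $N$, and $c_l\in[1/N,1]$ for all admissible powers. Take $R=(2\kappa+2)\log N$ and $D=\max\{9,\kappa\}$.

(c) **(Random access)** All $r_l$ lie in $[1/N,1]$, and some optimal solution has all rates at least $N^{-\nu}$, where $\nu\ge4$. Take $R=2\nu\log N$ and $D=\max\{3R+10,\kappa\}$. If $U_s(x)=w_sx^{1-\kappa}/(1-\kappa)$ with $\kappa>1$, the assumption on the rates always holds with $\nu=4+1/(\kappa-1)$.

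For fixed $\kappa$ and $\nu$, the factor $\Gamma$ is therefore polylogarithmic in $Nn$. Since $N$ is only an upper bound, it may be enlarged to accommodate any polynomial dynamic range.

The restriction to risk aversion at least one has a computational reason, which follows from a direct reduction (Appendix D).

**Proposition 4.1:** Fix $\kappa\in[0,1)$ and $\epsilon\in(0,1)$. For random access networks with $m$ single-hop flows and arbitrary interference sets, it is NP-hard to approximate the maximum of $(m^{-1}\sum_sx_s^{1-\kappa})^{1/(1-\kappa)}$ within a factor $m^{1-\epsilon}$.

### B. Examples of Feedback Mechanisms

*Example 1:* **Estimating $f_l$ from two packets.** Suppose that arrivals at link $l$ form a Poisson process of rate $y_l=\sum_{s\in\mathcal S(l)}x_s$. Suppose also that each slot independently delivers a data or probe packet with probability $c_l$. Let $Y_l$ be the time to the first arrival, and let $Y_l'$ be the index of the first successful slot. With $\gamma_{\mathrm E}$ denoting Euler's constant, set

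$$\hat f_l=(-\log Y_l-\gamma_{\mathrm E})+\sum_{j=1}^{Y_l'-1}\frac1j.$$

The first term has mean $\log y_l$ and variance $\pi^2/6$. The second is a classical inverse-sampling estimator (cf. [23]). Its mean is $\sum_j(1-c_l)^j/j=-\log c_l$, and its variance is $\sum_j(1-c_l)^j/j^2\le\pi^2/6$. Hence $\hat f_l$ is unbiased, with variance at most $2\pi^2/3$. A round here lasts until every link has seen both events, so it can span many slots.

*Example 2:* **Estimating a sum of prices from one-bit marks.** Several senders hold numbers $G_l\ge0$, and a receiver needs their sum $G\le G_{\max}$, where $G_{\max}\ge1$. In a probe of intensity $t$, each sender independently marks with probability $1-e^{-tG_l}$, as in random exponential marking [24]. The receiver learns whether any sender marked.

Let $m=\lceil\log_2(nNG_{\max})\rceil$ and $t_j=N2^{-j}$. Let $B_j$ and $B_j'$ be the outcomes of independent probes of intensity $t_j$, and set

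$$\hat G=\frac{B_0}{t_0}+\sum_{j=1}^m\frac{B_jB_j'}{2t_j}.$$

The function $\phi(t)=(1-e^{-tG})/t$ satisfies $\phi(t)-\phi(2t)=(1-e^{-tG})^2/(2t)$. Therefore $E\hat G=\phi(t_m)$, and

$$|E\hat G-G|\le\frac{t_mG^2}2\le\frac G{2n},\qquad\operatorname{Var}\hat G\le\frac GN+\frac{mG^2}4.$$

A source needs $x_s\sum_l\lambda_l/y_l$, summed along its route. The links can use $G_l=\lambda_lY_l$, with $Y_l$ from Example 1. The resulting random sum satisfies $EG=\sum_l\lambda_l/y_l\le Nb^2e^R$ and $EG^2\le2(EG)^2$. Take $G_{\max}=Nb^2e^R$ and condition on $G$. The bias is then at most $t_mEG^2/2\le EG/n$, and the variance is $O(m)(EG+1/N)^2$.

Under random access, a transmitter needs the sum of the prices of the links that it disturbs. If these links can reach it by busy tones, the same estimator applies. In both cases A4 holds with $\sigma^2=O(\Lambda)$ and $\delta=1/n$. With these mechanisms, cases (a) and (c) of Corollary 4.1 reach expected loss $\epsilon$ with $\tilde O(1/\epsilon^2)$ one-bit probes per source and per transmitter.

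## V. Conclusion and Future Work

For cross-layer NUM problems satisfying A1–A4, with $\kappa$, $R$ and $D$ polylogarithmic in the network size, we have established the following, up to polylogarithmic factors.

- The worst-case loss after $n$ rounds is $1/n+\sigma/\sqrt n+\delta$, or a constant if this quantity exceeds one.
- The effects of noise and bias are no larger in a whole network than on a single link.
- One primal-dual algorithm with local step sizes attains all three terms. No other decomposition is more robust in this worst-case sense.

We have not optimized the constants or the logarithmic factors, and the parameters in (7) are conservative. It remains open to obtain the same rate without synchronized epochs, or for the instantaneous iterates. Proportionally fair random access with exponentially small optimal rates also lies outside the polylogarithmic guarantee.

## Appendix

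### A. Proof of Theorem 3.1

*Proof:* Assume until the last step that $T\ge1$ and $\kappa\theta\le1$. Note that $\Lambda\ge2$, $\gamma\le1/120$ and $n\ge2K\ge8D$.

By A1, the functions $V_s(u)=U_s(e^u)$ satisfy

$$V_s'(0)\ge1,\qquad-(\kappa-1)V_s'\le V_s''\le0.\tag{15}$$

Hence $J$ is convex, and $1\le\Omega(\mathbf z)\le Ne^{(\kappa-1)R}\le b/n$ on $\mathcal Z$.

Steps I–IV concern one epoch. We condition on its past and assume that its center $\bar{\mathbf z}$ satisfies $\max_lf_l(\bar{\mathbf z})\le\theta$. Write $\Omega=\Omega(\bar{\mathbf z})$. We shall show that the next center $\bar{\mathbf z}^+$ satisfies

$$EJ(\bar{\mathbf z}^+)\le(1-\tau)J(\bar{\mathbf z})+\tau J(\mathbf z^*)+2\eta\Omega,\tag{16}$$

$$P\Big(\max_lf_l(\bar{\mathbf z}^+)>\theta\Big)\le\frac{18T}{nb}+\frac N{b^2}.\tag{17}$$

The window contains $\bar{\mathbf z}$ and has sides at most $1/D$, so (3) holds throughout it. It also contains $\mathbf y=(1-\tau)\bar{\mathbf z}+\tau\mathbf z^*$, and $f_l(\mathbf y)\le\theta_0$ by convexity.

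We treat the objective as an extra link $0$, with

$$f_0=J/\Omega,\qquad\lambda_0=\lambda_0'=\pi_0=\Omega,\qquad a_{0i}=\frac{1/N+3|\partial_iJ(\bar{\mathbf z})|}\Omega.$$

By (15) and $D\ge\max\{4,\kappa\}$, the bounds (3) hold for $l=0$ as well, and $M_i\le\sum_{l\ge0}\lambda_la_{li}$ on the window.

In Steps I–IV we rescale $\mathbf z$ to $D\mathbf z$, and we divide $g_i$, $\hat g_i$, $M_i$, $a_{li}$ and $H_i$ by $D$. Then (3), (8) and (9) hold with $D$ replaced by $1$. The window has sides at most $1$, and $H_i(0)=1/(ND)$.

Let $\mathbf d(t)=\mathbf z'(t)-\mathbf z(t)$, and define

$$A_i(t)=\sum_{l\ge0}\pi_l(t)a_{li},\qquad A_i=A_i(T),\qquad W=\sum_{l\ge0}\pi_l(T),$$

$$X=\sum_{t,i}A_id_i(t)^2,\qquad Q=\sum_{t}\sum_{l\ge1}\frac{(\lambda_l'(t)-\lambda_l(t))^2}{\pi_l(t)}.$$

The quantities $\pi_l(t)$ and $A_i(t)$ are positive, nondecreasing, and known before step $t$. In both rounds of that step, $M_i\le2A_i(t)$. Moreover,

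$$\sum_iA_i\le W\le2Nb^2.\tag{18}$$

We use the following standard extragradient inequality.

**Lemma A.1:** Let $I$ be a closed interval, $h>0$ and $z,y\in I$. Put $z'=[z-g/h]_I$ and $z^+=[z-g'/h]_I$. Then

$$\begin{aligned}g'(z'-y)\le{}&\frac h2\left[(z-y)^2-(z^+-y)^2-(z'-z)^2\right]\\&+\left\{(g'-g)(z'-z^+)-\frac h2(z'-z^+)^2\right\}.\end{aligned}$$

The term in braces is at most $(g'-g)^2/(2h)$. It is also at most $|g'-g|$ if $I$ has length at most $1$.

*Proof:* The optimality conditions of the two projections give

$$\begin{aligned}g'(z^+-y)&\le\tfrac h2\left[(z-y)^2-(z^+-y)^2-(z^+-z)^2\right],\\ g(z'-z^+)&\le\tfrac h2\left[(z-z^+)^2-(z'-z^+)^2-(z'-z)^2\right].\end{aligned}$$

Add these, and add $(g'-g)(z'-z^+)$ to both sides. The two bounds on the term in braces are immediate. □

**Step I: A pathwise bound for each variable.** Fix $i$ and omit it from the notation. Let $\Delta_t=\hat g'(t)-\hat g(t)$ and $S_t=(\sum_{k<t}\Delta_k^2)^{1/2}$. By (9), $H(t)\ge S_t$. If $\Delta_t\neq0$, the term in braces in Lemma A.1 is therefore at most

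$$\frac{\Delta_t^2}{\max\{2S_t,|\Delta_t|\}}\le\frac{2\Delta_t^2}{S_{t+1}+S_t}=2(S_{t+1}-S_t).$$

The final bound also holds when $\Delta_t=0$. Since $H$ is nondecreasing and the window has sides at most $1$, summing the lemma gives

$$\sum_t\hat g'(t)(z'(t)-y)\le\frac{H(T)}2+2S_T-\frac12\sum_tH(t)d(t)^2.$$

Also, (9) gives

$$H(t+1)-H(t)=\frac{H(t)^2d(t)^2+\Delta_t^2}{H(t+1)+H(t)}\le\frac12H(t)d(t)^2+S_{t+1}-S_t.$$

The preceding sum is thus at most $H(0)/2+\frac52S_T-\frac14\sum_tH(t)d(t)^2$.

The steps with $H(t)<4A$ form an initial segment. In each step, $H^2$ grows by a factor of at least $1+d(t)^2\ge2^{d(t)^2}$. By (18), $4A/H(0)\le8N^2Db^2\le b^4$. Counting the last step of the segment separately, the sum of $d(t)^2$ over the segment is at most $1+2\log_2b^4\le1+12\Lambda$. Consequently,

$$\frac14\sum_tH(t)d(t)^2\ge A\sum_td(t)^2-(1+12\Lambda)A.$$

We restore the index, write $S_i$ for the value of $S_T$ at variable $i$, and sum over $i$:

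$$\sum_t\langle\hat{\mathbf g}'(t),\mathbf z'(t)-\mathbf y\rangle\le\frac12+\frac52\sum_iS_i-X+(1+12\Lambda)W.\tag{19}$$

**Step II: A pathwise bound for each price.** Fix $l\ge1$ and let $\Psi_t=\lambda_l(t)^2/\pi_l(t)+\pi_l(t)$. Then

$$\Psi_{t+1}\le\frac{\lambda_l(t+1)^2}{\pi_l(t)}+\pi_l(t).$$

Indeed, equality holds if the peak does not change. Otherwise $\Psi_{t+1}=2\lambda_l(t+1)$, and the arithmetic-geometric mean inequality applies. It follows that

$$\sum_t\frac{\lambda_l(t)^2-\lambda_l(t+1)^2}{\pi_l(t)}\le\Psi_0-\Psi_T\le\frac1N-\pi_l(T).$$

Apply Lemma A.1 with $I=I_l(t)$, $h=1/(\gamma\pi_l(t))$, $g=\theta_0-\hat f_l(t)$, $g'=\theta_0-\hat f_l'(t)$ and $y=0$. Summing over steps and links gives

$$-\sum_{t}\sum_{l\ge1}\lambda_l'(t)\big(\hat f_l'(t)-\theta_0\big)\le\frac{1+\Omega-W-Q}{2\gamma}+\frac\gamma2\Theta,\tag{20}$$

where $\Theta=\sum_t\sum_{l\ge1}\pi_l(t)(\hat f_l'(t)-\hat f_l(t))^2$.

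**Step III: Combining the two bounds.** We first estimate $\Theta$ and $\sum_iS_i$. Put $\bar\sigma=(\sigma^2+\delta^2)^{1/2}$.

By (3) and the Cauchy–Schwarz inequality, $(f_l(\mathbf z')-f_l(\mathbf z))^2\le\sum_ia_{li}d_i^2$ in each step. Each of the two measurement errors has conditional second moment at most $\bar\sigma^2$. Hence

$$E\Theta\le3EX+6\bar\sigma^2T\,EW.\tag{21}$$

The difference between the true gradients in the two rounds of a step is $\boldsymbol\alpha+\mathbf B\mathbf d$, where

$$\alpha_i=\sum_{l\ge1}(\lambda_l'-\lambda_l)\,\partial_if_l(\mathbf z'),\qquad\mathbf B=\int_0^1\sum_{l\ge0}\lambda_l\nabla^2f_l(\mathbf z+r\mathbf d)\,dr.$$

The Cauchy–Schwarz inequality gives $\alpha_i^2\le A_i\sum_{l\ge1}a_{li}(\lambda_l'-\lambda_l)^2/\pi_l(t)$. Thus $\sum_{t,i}\alpha_i^2/A_i\le Q$.

Let $\mathbf A=\operatorname{diag}(A_i)$. Since $0\preceq\mathbf B\preceq\mathbf A$, the matrix $\mathbf A^{-1/2}\mathbf B\mathbf A^{-1/2}$ has norm at most $1$. Thus $\sum_{t,i}(\mathbf B\mathbf d)_i^2/A_i\le X$. The triangle inequality, the Cauchy–Schwarz inequality and (18) now yield

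$$\sum_i\Big(\sum_t(\boldsymbol\alpha+\mathbf B\mathbf d)_i^2\Big)^{1/2}\le\sqrt{WQ}+\sqrt{WX}.$$

Next, let $\zeta_t$ be the error in $\hat g_i(t)$. Its conditional second moment is at most $4\bar\sigma^2A_i(t)^2$, so

$$E\Big(\sum_t\zeta_t^2\Big)^{1/2}\le E\Big(A_i\sum_t\frac{\zeta_t^2}{A_i(t)}\Big)^{1/2}\le\Big(EA_i\cdot4\bar\sigma^2\sum_tEA_i(t)\Big)^{1/2}\le2\bar\sigma\sqrt T\,EA_i.$$

The same bound holds for the errors in $\hat g_i'(t)$. Therefore

$$E\sum_iS_i\le E\big[\sqrt{WQ}+\sqrt{WX}\big]+4\bar\sigma\sqrt T\,EW.\tag{22}$$

Let $\mathbf g'$ be the true gradient at $(\mathbf z',\boldsymbol\lambda')$. Convexity and $f_l(\mathbf y)\le\theta_0$ give

$$J(\mathbf z')-J(\mathbf y)\le\langle\mathbf g',\mathbf z'-\mathbf y\rangle-\sum_{l\ge1}\lambda_l'\big(f_l(\mathbf z')-\theta_0\big).$$

The point $(\mathbf z',\boldsymbol\lambda')$ is fixed before the second round. By A4, replacing the true values on the right by their estimates changes the expectation by at most $4\delta\,EW$ per step.

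We now sum over $t$ and substitute (19)–(22). The terms in $X$ and $Q$ are eliminated by

$$\tfrac52\sqrt{WX}\le\tfrac12X+\tfrac{25}8W,\qquad\tfrac32\gamma X\le\tfrac12X,\qquad\tfrac52\sqrt{WQ}\le\frac Q{2\gamma}+\tfrac{25}8\gamma W.$$

What remains is

$$E\sum_t\big[J(\mathbf z'(t))-J(\mathbf y)\big]\le\frac12+\frac{1+\Omega-EW}{2\gamma}+c\,EW,$$

where

$$c=1+12\Lambda+\tfrac{25}8(1+\gamma)+4\delta T+10\bar\sigma\sqrt T+3\gamma\bar\sigma^2T.$$

Since $\bar\sigma\sqrt T\le\sigma\sqrt T+\delta T\le1/(60\gamma)$, we have $c\le15(\Lambda+\sigma\sqrt T+\delta T)=1/(4\gamma)$. We arrive at the central estimate

$$E\sum_t\big[J(\mathbf z'(t))-J(\mathbf y)\big]+\frac{EW}{4\gamma}\le\frac{2\Omega}\gamma.\tag{23}$$

Dividing by $T$ and using the convexity of $J$ proves (16).

By (3) for $l=0$, we have $|J(\mathbf z')-J(\mathbf y)|\le\Omega$. So (23) also gives $EW\le8\Omega+4\gamma T\Omega\le9Tb/n$. By Markov's inequality,

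$$P(W>b^2/2)\le\frac{18T}{nb}.\tag{24}$$

**Step IV: Control of every link.** Fix $l\ge1$. Write $w_t=\gamma(\hat f_l'(t)-\theta_0)=\mu_t+\xi_t$, where $\mu_t$ is the conditional mean before the second round of step $t$. Then $\xi_t$ has conditional mean zero and conditional variance at most $\gamma^2\sigma^2$. Since $f_l\le2$ on the window, $\mu_t\le\gamma(2+\delta)\le1/2$.

Let $\beta_t=\lambda_l(t)/\pi_l(t)\in[0,1]$ and $h_t=\beta_t+2\log\pi_l(t)$. On the event $\{W\le b^2/2\}$ we have $I_l(t)=[0,2\pi_l(t)]$, so

$$\rho_t:=\frac{\lambda_l(t+1)}{\pi_l(t)}=[\beta_t+w_t]_{[0,2]}.$$

If $\rho_t\le1$, then $h_{t+1}-h_t=\rho_t-\beta_t$. Otherwise $h_{t+1}-h_t=1-\beta_t+2\log\rho_t\ge\rho_t-\beta_t$, because $2\log\rho\ge\rho-1$ on $[1,2]$. Projection onto an interval is nondecreasing in both endpoints. On this event, therefore,

$$h_{t+1}-h_t\ge[w_t]_{[-\beta_t,\,2-\beta_t]}\ge[w_t]_{[-1,1]}\ge\mu_t+\varphi(\xi_t),\tag{25}$$

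where $\varphi(\xi)=[\xi]_{[-3/2,\,1/2]}$.

For all real $\xi$ we have $e^{-\varphi(\xi)}\le1-\xi+2\xi^2$. On $[-3/2,1/2]$ this follows from $e^r\le1+r+r^2$ for $r\le3/2$. For $\xi>1/2$ the right side is at least $1$, and for $\xi<-3/2$ it is at least $7$.

Successive conditioning now gives

$$E\exp\Big(-\sum_t\varphi(\xi_t)\Big)\le\exp(2\gamma^2\sigma^2T)\le e^{1/1800}.$$

Thus $-\sum_t\varphi(\xi_t)\le2\Lambda+1/1800$, except with probability at most $b^{-2}$. Also, $h_T-h_0\le1+2\log(Nb^2)\le1+6\Lambda$. Outside the two exceptional events, summing (25) gives

$$\gamma\sum_t\big[f_l(\mathbf z'(t))-\theta_0\big]\le\gamma\delta T+\sum_t\mu_t\le\frac1{60}+1+8\Lambda+\frac1{1800}\le9\Lambda.$$

By convexity, $f_l(\bar{\mathbf z}^+)\le\theta_0+9\Lambda\eta=\theta$. A union bound over the links, together with (24), proves (17).

**Step V: Chaining the epochs.** We return to the original coordinates. Let $\mathcal G_k$ be the event that all the centers $\bar{\mathbf z}^0,\dots,\bar{\mathbf z}^k$ satisfy $\max_lf_l\le\theta$. By (17) and $2KT\le n$,

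$$P(\mathcal G_K^c)\le10/b\le2/n.$$

Multiplying all rates by $e^{-\theta}$ lowers every $f_l$ by $\theta$. The output is therefore feasible on $\mathcal G_K$.

Put $\Omega^*=\Omega(\mathbf z^*)$ and $F(\mathbf z)=(J(\mathbf z)-J(\mathbf z^*))/\Omega^*$. We claim that, on $\mathcal Z$,

$$-R\le F(\mathbf z)\le b/n,\qquad\Omega(\mathbf z)\le\Omega^*\big[1+\kappa(F(\mathbf z)+R)\big].\tag{26}$$

To see this, let $m_s=V_s(u_s^*)-V_s(u_s)+RV_s'(u_s^*)$. Concavity gives $m_s\ge0$, and $\sum_sm_s=\Omega^*(F+R)$. This proves $F\ge-R$. By (15), $F\le Re^{(\kappa-1)R}\le b/n$. Finally, $V_s'(u_s)\le V_s'(u_s^*)+\kappa m_s$. This is clear when $u_s\ge u_s^*$, and otherwise it follows by integrating (15) from $u_s$ to $u_s^*$. Summing over $s$ completes (26).

Let $Y_k=(F(\bar{\mathbf z}^k)+R)\mathbf 1_{\mathcal G_k}\ge0$ and $q=1-\tau+2\kappa\eta$. Since $\kappa\theta\le1$, we have $0<q\le1-\tau/2$. Combining (16), (26) and $\mathcal G_{k+1}\subseteq\mathcal G_k$ gives

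$$EY_{k+1}\le q\,EY_k+(1-q)R+4\kappa R\eta.$$

Because $q^K\le1/b$ and $\kappa R\le\Lambda$, it follows that

$$EY_K\le R+\frac1n+\frac{8\kappa R\eta}\tau\le R+\frac1n+\theta\le3R.$$

By (15), the final scaling of the rates raises $J$ by at most $\theta e^{(\kappa-1)\theta}\Omega(\bar{\mathbf z}^K)\le3\theta\,\Omega(\bar{\mathbf z}^K)$. Using (26) again, we obtain

$$\begin{aligned}E\,\ell(\hat{\mathbf z})&\le EY_K-R+(R+1)P(\mathcal G_K^c)+3\theta(1+\kappa EY_K)\\&\le\frac5n+4\theta+9\kappa R\theta\le14\kappa R\theta.\end{aligned}$$

The last inequality uses $\theta\ge\eta\ge60/n$.

It remains to evaluate $\theta=540\,\Gamma(\Lambda/T+\sigma/\sqrt T+\delta)$. We have $K\le3\Gamma$, so $T\ge n/(12\Gamma)$ whenever $T\ge1$. Also, $\kappa R\Lambda\le\Gamma$ and $\kappa R\le\sqrt\Gamma$. Hence $14\kappa R\theta$ is at most the right side of (11), for an absolute constant $C\ge6$.

If $T=0$, then $n<6\Gamma$, and the right side of (11) exceeds $1$. If $T\ge1$ and $\kappa\theta>1$, it exceeds $1$ by the estimate just made. In both cases the algorithm returns the feasible starting point, and the theorem holds trivially. □

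### B. Proof of Theorem 3.2

*Proof:* All utilities are logarithmic. Each construction hides a sign $\omega\in\{-1,1\}$. In each, the functions $f_l$ are affine with gradients of $\ell_1$ norm at most $3$, and the point $u_s=-2$, $\mathbf v=0$ is feasible. The optimal points given below lie in $\mathcal Z$, so A1–A3 hold with the stated parameters.

*Noise and bias.* Let $\Delta=\min\{1,\delta+\sigma/(2\sqrt n)\}$. Write $\Delta=\delta'+\sigma'/(2\sqrt n)$ with $0\le\delta'\le\delta$ and $0\le\sigma'\le\sigma$. Take one flow on one link of capacity $e^{-1+\omega\Delta}$, so that $u^*=-1+\omega\Delta$.

Give the measurements bias $\omega\delta'$ and independent Gaussian noise of variance $\sigma'^2$. Then $\hat f-u-1$ has mean $-\omega\sigma'/(2\sqrt n)$. The laws of the whole execution under the two signs have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

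An output $u\le-1-\Delta$ has loss at least $\Delta$ when $\omega=1$. Any other output is infeasible when $\omega=-1$. The two expected losses therefore sum to at least $\Delta/2$, and one of them is at least $\Delta/4$.

*Locality.* Let the feedback be exact. Take $m=n+1$ flows and $\mathcal V=[-1,1]^m$. Flow $1$ uses one private link of capacity $e^{-2+\omega v_1}$. Each flow $s\ge2$ uses two private links, of capacities $e^{-2\pm(v_s-v_{s-1})}$. Every feasible point satisfies

$$\sum_su_s\le-2m+\omega v_1-\sum_{s\ge2}|v_s-v_{s-1}|\le-2m+\omega v_m.$$

The optimal value is $-2m+1$, attained at $v_s\equiv\omega$, $u_1=-1$ and $u_s=-2$ for $s\ge2$. Since $\Omega^*=m\ge2$, every output has loss at least $(1-\omega v_m)/m$.

Initially only the first link knows $\omega$. By induction, after $t$ rounds the view of $v_j$ does not depend on $\omega$ if $j>t$. Thus the output $v_m$ has the same law under both signs, and one of the two expected losses is at least $1/(n+1)$.

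The larger of $\Delta/4$ and $1/(n+1)$ is at least the right side of (12). □

### C. Proof of Corollary 4.1

*Proof:* Consider a function $\phi(\mathbf z)=\log\sum_k\exp(\langle\boldsymbol\alpha_k,\mathbf z\rangle+\beta_k)$ with $\|\boldsymbol\alpha_k\|_1\le p$. Let $\omega_k(\mathbf z)$ be the share of the $k$th term in the sum, and define the *weights* $m_i(\mathbf z)=\sum_k\omega_k(\mathbf z)|\alpha_{ki}|$. Differentiation and the Cauchy–Schwarz inequality give

$$|\partial_i\phi|\le m_i,\qquad\sum_im_i\le p,\qquad\nabla^2\phi+\nabla\phi\nabla\phi^{\mathsf T}=\sum_k\omega_k\boldsymbol\alpha_k\boldsymbol\alpha_k^{\mathsf T}\preceq p\operatorname{diag}(m_i).\tag{27}$$

If $\|\mathbf z-\bar{\mathbf z}\|_\infty\le1/(2p)$, each share changes by a factor of at most $e$. Hence $m_i(\mathbf z)\le3m_i(\bar{\mathbf z})$.

(a) The load term in (2) has this form with $p=1$. So A3 holds with $a_{li}=3m_i(\bar{\mathbf z})$.

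The rates $x_s=N^{-2}$ are feasible. An optimum exists because $U_s(x)\to-\infty$ as $x\to0$. At the optimum, $U_s'(x_s^*)$ is the sum of the multipliers of the linear link constraints along the route of $s$. A link with a positive multiplier is saturated, so it carries a flow $s'$ of rate at least $N^{-2}$. Its multiplier is then at most $U_{s'}'(N^{-2})\le N^{2\kappa+1}$. Since $U_s'(x)\ge1/x$ on $(0,1]$, we get $x_s^*\ge N^{-2\kappa-2}$. This proves A2.

(b) Condition A2 follows by applying the argument in (a) at the optimal powers.

Let $\phi$ be minus the logarithm of the signal-to-interference-plus-noise ratio in (13). It has the form above with $p=2$. Moreover, $-\log c_l=\psi(\phi)-\log r_l$, where $\psi(t)=-\log\log(1+e^{-t})$. With $r=e^{-t}$,

$$\psi'=\frac r{(1+r)\log(1+r)},\qquad\psi''=\psi'\Big(\psi'-\frac1{1+r}\Big).$$

Both lie in $[0,1]$, because $r/(1+r)\le\log(1+r)\le r$. Thus $\psi\circ\phi$ is convex. By (27), its partial derivatives are bounded by $m_i$ and its Hessian by $2\operatorname{diag}(m_i)$. Take $a_{li}$ to be three times the sum of the weights of $\phi$ and of the load term at $\bar{\mathbf z}$. Then $\sum_ia_{li}\le9$, and A3 holds.

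(c) Let $\chi_k=1$ if node $k$ belongs to some set $\mathcal I(l)$, and let $\chi_k=0$ otherwise. Write $k(l)$ for the transmitter of $l$. Define

$$\phi_k(\mathbf v)=\log\Big(\chi_k+\sum_{l:\,k(l)=k}e^{v_l}\Big),\qquad p_l=e^{v_l-\phi_{k(l)}},\qquad|v_l|\le\nu\log N.$$

If $\chi_k=1$, then $1-P_k=e^{-\phi_k}$. If $\chi_k=0$, then $P_k=1$. This entails no loss of optimality, since such a node disturbs no link.

At the assumed optimum, (14) gives $p_l\ge N^{-\nu}$, and it gives $1-P_k\ge N^{-\nu}$ whenever $\chi_k=1$. The optimum is therefore represented in $\mathcal V$, by $e^{v_l}=p_l/(1-P_{k(l)})$ if $\chi_{k(l)}=1$, and by $e^{v_l}=p_l$ otherwise.

At $v_l=-\log N$, the inequality $\log(\chi_k+t)\le t$ gives $c_l\ge r_l/(eN)\ge N^{-3}$. So $x_s=N^{-4}$ is feasible there, and A2 holds.

In these coordinates,

$$f_l=\log\sum_{s\in\mathcal S(l)}e^{u_s}-\log r_l+(\phi_{k(l)}-v_l)+\sum_{k\in\mathcal I(l)}\phi_k,$$

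which is convex. On $\mathcal Z$, the first term is at least $-R$ and the next two are nonnegative. Hence $f_l(\bar{\mathbf z})\le1$ implies $\sum_{k\in\mathcal I(l)}\phi_k\le R+1$ at $\bar{\mathbf z}$.

For $k\in\mathcal I(l)$, the weights of $\phi_k$ sum to $P_k\le-\log(1-P_k)=\phi_k$. The interferers thus have total weight at most $R+1$, whatever their number. Take $a_{li}$ to be three times the total weight of $i$ in all the logarithmic sums at $\bar{\mathbf z}$, and add $1$ for the variable $v_l$. Then $\sum_ia_{li}\le3R+10$, and (27) gives A3.

Finally, let the utilities be $\kappa$-fair with $\kappa>1$. By A1, $w_s\ge1$ and $\sum_sw_s\le N$. Comparing an optimum with the feasible rates $N^{-4}$ gives

$$(x_s^*)^{1-\kappa}\le\sum_{s'}w_{s'}(x_{s'}^*)^{1-\kappa}\le N^{1+4(\kappa-1)}.$$

This is the stated bound on the rates. □

### D. Proof of Proposition 4.1

*Proof:* For every fixed $\epsilon'>0$, it is NP-hard to approximate the independence number $\alpha$ of an $m$-vertex graph within a factor $m^{1-\epsilon'}$ [25].

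Given a graph, assign to each vertex its own transmitter, link and flow, with $r_l=1$. Let adjacent vertices interfere with each other, and let $X^*$ be the maximum in the proposition. The links that succeed in a slot form an independent set, so $\sum_sx_s\le\alpha$. The power mean inequality gives $X^*\le\alpha/m$. Activating a maximum independent set gives $X^*\ge(\alpha/m)^{1/(1-\kappa)}$.

Suppose that we can compute $Y$ with $X^*/m^{1-\epsilon}\le Y\le X^*$. Put $\hat\alpha=\max\{1,mY\}\le\alpha$ and $\epsilon'=\epsilon(1-\kappa)/2$. If $\alpha<m^{1-\epsilon'}$, then $\alpha/\hat\alpha\le m^{1-\epsilon'}$. Otherwise $\hat\alpha\ge m^{\epsilon-\epsilon'/(1-\kappa)}\ge m^{\epsilon'}$, and the same bound holds. Thus $\hat\alpha$ approximates $\alpha$ within a factor $m^{1-\epsilon'}$. □

## References

[1] J. Zhang, D. Zheng, and M. Chiang, "The impact of stochastic noisy feedback on distributed network utility maximization," *IEEE Trans. Inf. Theory*, vol. 54, no. 2, 2008.

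[2] F. P. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, pp. 237–252, 1998.

[3] M. Mehyar, D. Spanos, and S. Low, "Optimization flow control with estimation error," in *Proc. IEEE INFOCOM*, 2004.

[4] A. Juditsky, A. Nemirovski, and C. Tauvel, "Solving variational inequalities with stochastic mirror-prox algorithm," *Stochastic Systems*, vol. 1, no. 1, 2011.

[5] X. Wang and K. Kar, "Cross-layer rate control for end-to-end proportional fairness in wireless networks with random access," in *Proc. ACM MobiHoc*, 2005.

[6] J.-W. Lee, M. Chiang, and A. R. Calderbank, "Jointly optimal congestion and contention control based on network utility maximization," *IEEE Commun. Lett.*, vol. 10, no. 3, 2006.

[7] J. Papandriopoulos, S. Dey, and J. Evans, "Optimal and distributed protocols for cross-layer design of physical and transport layers in MANETs," *IEEE/ACM Trans. Netw.*, vol. 16, no. 6, 2008.

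[8] N. Garg and N. E. Young, "On-line end-to-end congestion control," in *Proc. IEEE FOCS*, 2002.

[9] J. Marašević, C. Stein, and G. Zussman, "A fast distributed stateless algorithm for α-fair packing problems," in *Proc. ICALP*, 2016.

[10] J. Diakonikolas, M. Fazel, and L. Orecchia, "Width-independence beyond linear objectives: Distributed fair packing and covering algorithms," arXiv:1808.02517, 2018.

[11] F. Criado, D. Martínez-Rubio, and S. Pokutta, "Fast algorithms for packing proportional fairness and its dual," arXiv:2109.03678, 2021.

[12] J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805, 2026.

[13] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," in *Proc. ACM STOC*, 2017.

[14] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," arXiv:2303.15627, 2023.

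[15] Y. Jin and A. Sidford, "Efficiently solving MDPs with stochastic mirror descent," arXiv:2008.12776, 2020.

[16] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, 1976.

[17] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[18] A. Ene, H. L. Nguyen, and A. Vladu, "Adaptive gradient methods for constrained convex optimization and variational inequalities," arXiv:2007.08840, 2020.

[19] A. Ene and H. L. Nguyen, "Adaptive and universal algorithms for variational inequalities with optimal convergence," arXiv:2010.07799, 2020.

[20] M. Ivgi, O. Hinder, and Y. Carmon, "DoG is SGD's best friend: A parameter-free dynamic step size schedule," in *Proc. ICML*, 2023.

[21] N. Doikov and Y. Nesterov, "Affine-invariant contracting-point methods for convex optimization," *Math. Program.*, vol. 198, 2023.

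[22] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," in *Proc. IEEE FOCS*, 2017.

[23] M. H. DeGroot, "Unbiased sequential estimation for binomial populations," *Ann. Math. Statist.*, vol. 30, no. 1, 1959.

[24] S. Athuraliya, V. H. Li, S. H. Low, and Q. Yin, "REM: Active queue management," *IEEE Network*, vol. 15, pp. 48–53, 2001.

[25] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, pp. 103–128, 2007.
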